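# Bandit Multiclass Linear Classification: How Many Mistakes Must Be Remembered?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification with bandit feedback by algorithms that may alter their memory after at most $m$ of their mistakes. The examples come from $K$ classes, lie in the unit ball of $\mathbb R^d$, and are linearly separable with margin $\gamma$. For $m=0$, Beygelzimer et al. (2019) placed the optimal mistake bound between the orders $\gamma^{-(d-2)/4}$ and $\gamma^{-d}$. We close this gap and determine what remembering a mistake is worth.

1. For $m=0$ and any fixed $K,d\ge2$, the optimal mistake bound is $\Theta(\gamma^{-d/4})$. If $d\ge3$, it keeps this order for all $m\le K-2$.

2. For two classes and any fixed $d\ge2$ and $m$, the optimal mistake bound is $\Theta(\gamma^{-\alpha})$ with $\alpha=\min\{\frac{d}{2m+4},\frac{d-1}{2m+2}\}$.

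3. For any fixed $K$, the least $m$ that permits a mistake bound independent of $d$ is $\frac1{2\gamma^2}-O(\frac1\gamma)$.

We also obtain the exact exponent in the trade-off between mistakes and abstentions for halfspaces with a margin.

## 1 Introduction

In online multiclass classification with bandit feedback (Kakade et al., 2008), a learner guesses labels and is told only whether each guess was right.

> **Protocol 1.** For $t=1,2,\dots,T$:
> 1. The adversary picks $(x_t,y_t)$ with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{1,\dots,K\}$, and shows $x_t$.
> 2. The learner outputs a label $\widehat y_t$.
> 3. The learner finds out whether $\widehat y_t=y_t$.

A correct guess produces a *strongly labeled* example. A mistake produces a *weakly labeled* example, for which one label has been excluded. Weak labels are awkward to use. Beygelzimer et al. (2019) proved that fitting a linear classifier to a mixture of the two kinds is NP-hard, and they pointed out that several published algorithms discard their mistakes altogether. They called such algorithms *ignorant*.

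On data separable with margin $\gamma$, they showed that an ignorant algorithm can be forced to make $\frac1{10}(160\gamma)^{-(d-2)/4}$ mistakes. They also showed that an ignorant nearest-neighbor rule makes at most $(K-1)(2/\gamma+1)^d$. This leaves the exponent open. It also leaves open how many mistakes an algorithm must learn from in order to escape the lower bound.

We call an algorithm *$m$-ignorant* if its memory changes after at most $m$ of its mistakes. It may choose which ones, and it may update freely after correct predictions. For two classes, we show that the optimal exponent of $1/\gamma$ is

$$
\alpha(d,m)=\min\left\{\frac{d}{2m+4},\ \frac{d-1}{2m+2}\right\}. \tag{1}
$$

The two expressions cross at $m=d-2$. At $m=0$ the exponent is $d/4$, and this value is correct for any number of classes. Neither of the earlier bounds is therefore tight.

The upper bound rests on a geometric fact: an informative example cannot make a very small change both to the volume of the version space and to the volume of its dual cone. The lower bound cuts the version space along stacked paraboloids and recurses inside each piece.

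Finally, we let the dimension grow and find a sharp threshold. With slightly fewer than $1/(2\gamma^2)$ remembered mistakes, the total number of mistakes is exponential in $d$. With $\lfloor1/(2\gamma^2)\rfloor$, it is bounded independently of $d$. The threshold is one quarter of the Multiclass Perceptron's mistake bound $2/\gamma^2$.

## 2 Related work

The closest work is Beygelzimer et al. (2019, Theorems 21 and 24), which contains the two bounds quoted above. Our adversary uses their device of repeating a point on which the learner is stuck. Their points form one layer of a spherical packing, while ours form many layers and are nested recursively. The square root that comes from balancing exploration against being stuck also appears in apple tasting (Helmbold et al., 2000).

Bandit mistake bounds for unrestricted algorithms were studied by Auer and Long (1999), Daniely and Helbertal (2013) and Filmus et al. (2024). In Section 6 we use Auer and Long's idea of branching over an unknown label, together with margin updates of the passive-aggressive type (Crammer et al., 2006).

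Sayedi et al. (2010) extended the KWIK model of Li et al. (2011) to learners that may abstain and may err $m$ times. For a finite class $\mathcal H$ they obtained $(m+1)|\mathcal H|^{1/(m+1)}$ abstentions, and they also gave an algorithm for halfspaces with a margin. Our rule for when to spend an update is adapted from theirs. Applied to a net of halfspaces, their finite-class bound has exponent $(d-1)/(m+1)$. We show that this exponent is optimal exactly when $m\ge d-2$, and we find the optimal one otherwise. Zhang and Chaudhuri (2016) characterized their model by a combinatorial dimension, and our trees are a special case of their extended mistake trees. We know of no earlier determination of this dimension for halfspaces with a margin.

Arya et al. (2012) and Arya and Mount (2023) used the Mahler volume to relate the caps of a convex body to regions of its polar, in order to approximate a fixed body by a polytope. Lemma 5 carries their idea over to a shrinking sequence of cones. Counting caps of a curved surface is classical (Dudley, 1974). For two labels, the product condition in Appendix A resembles the recursion for weighted decision trees of Cornelissen et al. (2022).

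## 3 Notions of separability and ignorance

Throughout, $K\ge2$, $d\ge2$, $0<\gamma\le1$ and $[n]=\{1,\dots,n\}$. Feature vectors have norm at most $1$. The first definition is that of Beygelzimer et al. (2019).

**Definition 1 (Linear separability).** Labeled examples $(x_t,y_t)$ are *weakly separable with margin $\gamma$* if some $w_1,\dots,w_K$ with $\sum_i\|w_i\|^2\le1$ satisfy
$$\langle w_{y_t}-w_i,x_t\rangle\ge\gamma\qquad\text{for all } t \text{ and all } i\ne y_t.$$
They are *strongly separable with margin $\gamma$* if such vectors satisfy $\langle w_{y_t},x_t\rangle\ge\gamma/2$ and $\langle w_i,x_t\rangle\le-\gamma/2$ for all $t$ and all $i\ne y_t$.

Strong separability implies weak separability. For $K=2$, put $u_t=x_t$ if $y_t=1$ and $u_t=-x_t$ otherwise. Both notions then say that some unit vector $w$ has $\langle w,u_t\rangle\ge\gamma/\sqrt2$ for all $t$.

**Definition 2 ($m$-ignorant algorithm).** An algorithm has a state, whose initial value may be random. It draws $\widehat y_t$ from a distribution determined by its state and $x_t$. It then draws a new state from a distribution determined by its state, $x_t$, $\widehat y_t$ and the feedback. It is *$m$-ignorant* if, on every sequence separable with margin $\gamma$, almost surely there are at most $m$ rounds in which it errs and its state changes.

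Ignorant algorithms are the case $m=0$. As in the original definition, the algorithm has no round counter apart from its state. There is no limit on memory or running time, and the algorithm knows $K,d,m,\gamma$.

Let $M(K,d,m,\gamma)$ be the infimum, over $m$-ignorant algorithms, of the worst-case expected number of mistakes on weakly separable sequences. Our upper bounds hold against adaptive adversaries. Our lower bounds use sequences fixed in advance.

## 4 Algorithm with a budget of updates

A *record* $S$ is a finite list of strongly labeled examples $(x,y)$ and weakly labeled examples $(x,\bar y)$, where $\bar y$ means "not $y$". We write $S+(x,y)$ for the record with $(x,y)$ appended. A record is *feasible* if its weak labels can be completed so that it becomes weakly separable with margin $\gamma$. Given $S$, a label $y$ is *feasible for $x$* if $S+(x,y)$ is feasible.

**Definition 3 (Size function).** A nonnegative function $N$ on records is a *size function of order $\nu\in\{1,2\}$* if the following hold for all $S$ and $x$, where $N_y=N(S+(x,y))$.

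- **(N1)** $\sum_yN_y\le N(S)$, and $N(S+(x,\bar g))\le\sum_{y\ne g}N_y$ for every label $g$.
- **(N2)** If some label other than $y$ is feasible for $x$, then $N_y^{1/\nu}\le N(S)^{1/\nu}-1$.

Algorithm 1 keeps a record $S$ and the number $q$ of updates it may still spend on mistakes. It risks an update only when a mistake would shrink $N$ by a large factor. Otherwise it explores, guided by the potential
$$\Phi(S,q)=3(m+2)\,N(S)^{1/(2q+2\nu)}.$$

> **Algorithm 1.** Start with $S=\emptyset$ and $q=m$. On receiving $x$, let $Y$ be the set of feasible labels, let $g$ maximize $N_y$, and let $r=N(S)^{1/(q+\nu)}$.
> 1. If $|Y|=1$, predict the label in $Y$.
> 2. Otherwise, if $q\ge1$ and $\sum_{y\ne g}N_y\le N(S)/r$, predict $g$. After a mistake, append $(x,\bar g)$ to $S$ and decrease $q$ by one.
> 3. Otherwise, let $\Delta_y=\Phi(S,q)-\Phi(S+(x,y),q)$ and predict $y\in Y$ with probability proportional to $\Delta_y^{-1/2}$. After a correct prediction, append $(x,y)$ to $S$.

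**Lemma 4 (Mistake bound for Algorithm 1).** *Algorithm 1 is $m$-ignorant. On weakly separable data its expected number of mistakes is at most $m+(K-1)\Phi(\emptyset,m)$.*

Counting the consistent classifiers in a net gives a size function of order $1$. The first exponent in (1) needs one of order $2$.

For a cone $V\subseteq\mathbb R^d$, let $\mu(V)$ be the fraction of the unit ball that it occupies, and let $V^*=\{y:\langle y,w\rangle\ge0\text{ for all }w\in V\}$. Put $\eta=\gamma/\sqrt2$. For a list $U$ of vectors in the unit ball, define the closed convex cone
$$V(U)=\left\{w:\ \langle w,u\rangle\ge\tfrac\eta2\|w\|\ \text{ for all }u\in U\right\}.$$

**Lemma 5 (Cut lemma).** *There is an absolute constant $c_1>0$ with the following property. Let $\|x\|\le1$. Suppose a unit vector $w_0$ satisfies $\langle w_0,u\rangle\ge\eta$ for all $u\in U$ and $\langle w_0,x\rangle\le-\eta$. Then $V=V(U)$ and $V_+=V(U\cup\{x\})$ satisfy*
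$$\big(\mu(V)-\mu(V_+)\big)\big(\mu(V_+^*)-\mu(V^*)\big)\ge(c_1\eta)^d.$$

The lemma makes a multiple of $\mu(V)(1-\mu(V^*))$ a size function of order $2$. Both lemmas and the next theorem are proved in Appendix A.

**Theorem 6 (Mistake upper bound).** *There is an absolute constant $C$ such that:*

1. $M(K,d,m,\gamma)\le m+3(K-1)(m+2)\,(20/\gamma)^{\frac{(K-1)d-1}{2m+2}}$;
2. $M(2,d,m,\gamma)\le m+3(m+2)\,(C/\gamma)^{\frac d{2m+4}}$;
3. $M(K,d,0,\gamma)\le3K^3(C/\gamma)^{d/4}$.

**Remark.** These algorithms enumerate nets or evaluate volumes. They serve to show that the lower bounds below are tight, and we do not claim that they run in time polynomial in $d$.

## 5 From peeling to mistake lower bounds

The next theorem is the main result of this section. Its proof is in Section 5.1.

**Theorem 7 (Mistake lower bound).** *For all $K$ and $m$ there is $c>0$ such that the following hold for every $d\ge2$, every $\gamma\le c$ and every $m$-ignorant algorithm.*

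1. *On some sequence that is strongly separable with margin $\gamma$, the expected number of mistakes is at least $(c/\gamma)^{\alpha(d,m)}$.*
2. *If $d\ge3$, then on some sequence that is weakly separable with margin $\gamma$, the expected number of mistakes is at least $(c/\gamma)^{\alpha(d,\lfloor m/(K-1)\rfloor)}$.*

Since $\alpha(d,m)\ge1/(2m+2)$, factors that depend only on $K$ and $m$ can be absorbed into the base of the power. Also $\alpha(d,0)=d/4$. Theorems 6 and 7 therefore give the following.

**Corollary 8 (Optimal mistake bounds).** *There are $c,C>0$, depending only on $K$ and $m$, such that for $\gamma\le c$,*
$$(c/\gamma)^\alpha\le M(K,d,m,\gamma)\le(C/\gamma)^\alpha$$
*in each of the following cases:*

- *$K=2$, with $\alpha=\alpha(d,m)$;*
- *$m=0$, with $\alpha=d/4$;*
- *$m\le K-2$ and $d\ge3$, with $\alpha=d/4$.*

For $K,d\ge3$ and $m\ge K-1$, put $q=\lfloor m/(K-1)\rfloor$. The two theorems place the exponent between $\frac{d-1}{2q+4}$ and $\frac d{\max(4,2q)}$. The ratio of these is at most $3$, and it tends to $1$ as $d,q\to\infty$. The exact exponent in this range remains open.

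Our arguments also apply to the model of Sayedi et al. (2010), in which the label is always revealed and a deterministic learner may abstain. The proof of the next statement is in Appendix D.

**Corollary 9 (Mistakes and abstentions).** *Let $K=2$, and allow at most $m$ mistakes on data separable with margin $\gamma$. There are $c,C>0$, depending only on $m$, such that for $\gamma\le c$ the optimal worst-case number of abstentions lies between $(c/\gamma)^{2\alpha(d,m)}$ and $(C/\gamma)^{2\alpha(d,m)}$.*

### 5.1 Proof of Theorem 7

**Overview.** The adversary shows a long run of points from class $K$, each of which could have had another label. A learner that often deviates from class $K$ pays during the run. A learner that rarely deviates gets stuck when one of these points is repeated with another label, and it must spend an update to recover quickly. We nest $m+1$ such runs.

A *word* is an element of $[R]^l$ with $1\le l\le j$, and $l$ is its *level*. Words of level $j$ are *leaves*. A leaf $v$ *hits* each of its prefixes $v_1\cdots v_l$, and it *passes* each word $v_1\cdots v_{l-1}i$ with $i<v_l$.

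A *peeling tree* of depth $j$ and width $R$ assigns a point $x_u$ to each word $u$ and a label in $[K-1]$ to each level. The *sample* of a leaf consists of the points it passes, labeled $K$, and the points it hits, each with the label of its level.

**Lemma 10 (Trees force mistakes).** *Suppose a peeling tree has depth $j=m+1$ and width $R\ge4j+1$, and all its samples are separable with margin $\gamma$. Then every $m$-ignorant algorithm makes at least $\frac14\sqrt{(R-1)/j}$ expected mistakes on some sequence of examples from a single sample.*

**Lemma 11 (Wide trees).** *For every $j\ge1$ there is $c>0$ with the following property. For all $d\ge2$ and $0<\delta\le c$, there are a width $R\ge(c/\delta)^{2\alpha(d,j-1)}$ and vectors*
$$x_u=(-1,a_u,b_u),\qquad w^v=(h_v,z_v,1)\qquad\text{in }\mathbb R\times\mathbb R^{d-2}\times\mathbb R,$$
*indexed by words and leaves respectively and of norm at most $1/c$, such that $\langle w^v,x_u\rangle\ge\delta$ if $v$ hits $u$, and $\langle w^v,x_u\rangle\le-\delta$ if $v$ passes $u$.*

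These lemmas are proved in Appendices B and C. Below, constants depend only on $K$ and $m$, and $e_1,\dots,e_d$ is the standard basis.

*Part 1.* Apply Lemma 11 with $j=m+1$ and give every level the label $1$. For a leaf $v$, take $w_1=w^v$, $w_K=-w^v$, and $w_i=e_1$ for $1<i<K$. On the sample of $v$, the correct class has score at least $\delta$ and every other class has score at most $-\delta$.

Dividing the points and the weights by constants gives a peeling tree whose samples are strongly separable with margin $c'\delta$. Take $\delta=\gamma/c'$ and apply Lemma 10. Its condition on the width holds once $\gamma$ is below a constant.

*Part 2.* By part 1 we may assume $K\ge3$. Apply Lemma 11 with $j=\lfloor m/(K-1)\rfloor+1$. For a small constant $\varepsilon$, define
$$\tilde x_u=(-1,\varepsilon a_u,\varepsilon^2b_u),\qquad\tilde w^v=(\varepsilon^2h_v,\varepsilon z_v,1).$$
Then $\langle\tilde w^v,\tilde x_u\rangle=\varepsilon^2\langle w^v,x_u\rangle$. The vectors $\tilde x_u$ and $\tilde w^v$ are within $O(\varepsilon)$ of $-e_1$ and $e_d$ respectively.

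Let $p_1,\dots,p_{K-1}$ be equally spaced unit vectors in $\mathbb R^2$. Choose orthogonal maps $O_i$ of $\mathbb R^d$ with
$$O_i(-e_1)=\tfrac1{\sqrt2}(p_i,1,0,\dots,0),\qquad O_ie_d=\tfrac1{\sqrt2}(p_i,-1,0,\dots,0).$$
For $i\ne i'$ we have $\langle O_ie_d,O_{i'}(-e_1)\rangle\le-\sin^2\frac\pi{K-1}$. So if $\varepsilon$ is small enough,
$$\langle O_i\tilde w^v,O_{i'}\tilde x_u\rangle\le-\varepsilon^2\delta\qquad\text{for all }u,v\text{ and all } i\ne i'. \tag{2}$$

Build a tree of depth $(K-1)j$ from $K-1$ consecutive groups of $j$ levels. The levels of group $i$ have label $i$. A word ending in group $i$ receives the point $O_i\tilde x_u$, where $u$ is the part of the word in that group.

For a leaf $(v^1,\dots,v^{K-1})$, take $w_i=O_i\tilde w^{v^i}$ for $i<K$ and $w_K=0$. By (2) and Lemma 11, the correct class leads by at least $\varepsilon^2\delta$ on every point of the sample. Since $(K-1)j\ge m+1$, we can keep the first $m+1$ levels, rescale, and conclude as in part 1. ∎

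## 6 Mistake bounds independent of the dimension

For fixed $m$, the exponent (1) grows linearly with $d$. The next theorem finds the budget at which the dependence on $d$ disappears. It is proved in Appendix E.

**Theorem 12 (Sharp threshold).**

1. *Suppose $m+1>1/(2\gamma^2)$, and choose $\varepsilon\in(0,1)$ with $(m+1)(2-\varepsilon)^2>2/\gamma^2$. Then for every $d$,*
$$M(K,d,m,\gamma)\le m+\frac{3(K-1)^{m+1}}{\varepsilon^2\gamma^2}.$$
2. *Suppose $\sqrt{8(m+1)}+\sqrt K<2/\gamma$. Then there is $c=c(K,m,\gamma)>0$ such that, for all large $d$, every $m$-ignorant algorithm makes at least $e^{cd}$ expected mistakes on some sequence that is strongly separable with margin $\gamma$. This holds even if its predictions and state changes may depend on the round number.*

Hence the least budget $m^*$ that permits a dimension-free mistake bound satisfies
$$\frac1{2\gamma^2}-\frac{\sqrt K}{2\gamma}-1\ \le\ m^*\ \le\ \frac1{2\gamma^2},$$
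under either notion of separability.

**Remark.** The algorithm of Beygelzimer et al. (2019) for strongly separable data changes its state at most $4/\gamma^2$ times. When $K=o(1/\gamma^2)$, no algorithm with a dimension-free mistake bound can improve this count by more than a factor $8+o(1)$, even if updates after correct predictions are not counted.

## References

- S. Arya, G. D. da Fonseca, D. M. Mount. Optimal area-sensitive bounds for polytope approximation. *SoCG*, 2012.
- S. Arya, D. M. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586, 2023.
- P. Auer, P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. *ICML*, 2019.
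- J. Bourgain, V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 1987.
- A. Cornelissen, N. S. Mande, S. Patro. Improved quantum query upper bounds based on classical decision trees. *FSTTCS*, 2022.
- K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.
- A. Daniely, T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.
- D. P. Helmbold, N. Littlestone, P. M. Long. Apple tasting. *Information and Computation*, 2000.
- S. M. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.
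- L. Li, M. L. Littman, T. J. Walsh, A. L. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 2011.
- C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.
- A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. *NIPS*, 2010.
- C. Zhang, K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. *COLT*, 2016.

## A Proofs of Lemmas 4 and 5 and Theorem 6

**Proof of Lemma 4.** The true label always belongs to $Y$, so step 1 makes no mistakes. In steps 2 and 3 we have $|Y|\ge2$, and (N2) gives $r\ge1$.

Only step 2 changes the state after a mistake, and it errs at most $m$ times. By (N1), the size after such a mistake is at most $N(S)/r=r^{q-1+\nu}$. Hence neither $r$ nor $\Phi$ increases.

Consider step 3. Put $s=m+2\ge q+\nu$ and $r_y=N_y^{1/(q+\nu)}$, so that $\Delta_y=3s(\sqrt r-\sqrt{r_y})$. We claim that
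$$r_y\le r-1/s\qquad\text{for all }y\in Y. \tag{3}$$
For $q=0$ this follows from (N2). For $q\ge1$ the test in step 2 failed, so (N1) gives $N_y\le N_g\le N(S)(1-1/r)$. By Bernoulli's inequality, $r_y\le r(1-1/r)^{1/(q+\nu)}\le r-1/s$.

Inequality (3) gives $\Delta_y\ge\frac3{2\sqrt r}$ for all $y\in Y$. If $y\ne g$, then $N_y\le N(S)/2$. Therefore $\sqrt{r_y}\le2^{-1/(2s)}\sqrt r\le(1-\frac1{4s})\sqrt r$, and $\Delta_y\ge\frac34\sqrt r$. Of any two distinct labels, one differs from $g$. Thus
$$\Delta_y\Delta_{y'}\ge1\qquad\text{for all distinct }y,y'\in Y. \tag{4}$$

Let $y$ be the true label and $p_y$ the probability of predicting it. By (4),
$$\frac{1-p_y}{p_y}=\sum_{y'\in Y\setminus\{y\}}\sqrt{\Delta_y/\Delta_{y'}}\le(K-1)\Delta_y. \tag{5}$$
So the probability of a mistake is at most $K-1$ times $p_y\Delta_y$, which is the expected decrease of $\Phi$. Since $\Phi\ge0$, summing over the rounds proves the lemma. ∎

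**Proof of Lemma 5.** Let $\kappa_d$ be the volume of the unit ball, and write $Q^\circ$ for the polar of $Q$. We use two published inequalities.

- Every convex body $P\subset\mathbb R^d$ satisfies $\operatorname{Vol}(P-P)\le4^d\operatorname{Vol}(P)$ (Rogers and Shephard, 1957).
- There is an absolute $c_0>0$ such that every origin-symmetric convex body $Q\subset\mathbb R^d$ satisfies $\operatorname{Vol}(Q)\operatorname{Vol}(Q^\circ)\ge c_0^d\kappa_d^2$ (Bourgain and Milman, 1987).

Let $P=\{w\in V:\|w\|\le2,\ \langle w,x\rangle\le0\}$. This set is compact and convex, and it contains the origin. It also contains the ball of radius $\eta/4$ around $w_0$, because every $w$ in that ball has $\langle w,x\rangle<0$ and $\langle w,u\rangle\ge\frac34\eta\ge\frac\eta2\|w\|$ for $u\in U$. Since $P\cap V_+=\{0\}$,
$$\operatorname{Vol}(P)\le2^d\kappa_d\big(\mu(V)-\mu(V_+)\big). \tag{6}$$

The body $Q=P-P$ contains $P$, $-P$, and the ball of radius $\eta/2$ around the origin. Take any $y\in\frac\eta4Q^\circ$. Then $\|y\|\le\frac12$, and $|\langle y,v\rangle|\le\eta/4$ for all $v\in P$. We show that $x+y\in V_+^*\setminus V^*$.

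First, $\langle x+y,w_0\rangle\le-\eta+\eta/4<0$, so $x+y\notin V^*$.

Next, let $w\in V_+$ be a unit vector. Put $a=\langle w,x\rangle\ge\eta/2$ and $b=-\langle w_0,x\rangle\ge\eta$. The point $v=(bw+aw_0)/(a+b)$ lies in $V$, has norm at most $1$ and is orthogonal to $x$, so $v\in P$. Since $w=(1+a/b)v-(a/b)w_0$,
$$|\langle y,w\rangle|\le\frac\eta4\Big(1+\frac{2a}b\Big)\le\frac\eta4+\frac a2\le a.$$
Thus $\langle x+y,w\rangle\ge0$, and so $x+y\in V_+^*$.

The points $x+y$ have norm at most $2$. The two published inequalities now give
$$2^d\kappa_d\big(\mu(V_+^*)-\mu(V^*)\big)\ge\Big(\frac\eta4\Big)^d\operatorname{Vol}(Q^\circ)\ge\Big(\frac{c_0\eta}{16}\Big)^d\frac{\kappa_d^2}{\operatorname{Vol}(P)}.$$
Together with (6), this proves the lemma with $c_1=c_0/64$. ∎

**Proof of Theorem 6.** *Part 1.* The tuples $(w_1,\dots,w_K)$ with $\sum_iw_i=0$ form a Euclidean space of dimension $D=(K-1)d$. Let $\mathcal H$ be a maximal $\gamma/2$-separated subset of its unit sphere. Comparing balls of radius $\gamma/4$ with the shell of radii $1\pm\gamma/4$ gives
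$$|\mathcal H|\le2D(1+4/\gamma)^{D-1}\le(20/\gamma)^{D-1}.$$

Let $N(S)$ count the tuples in $\mathcal H$ whose argmax classifier, with a fixed rule for ties, is consistent with $S$. Then (N1) holds with equality. A separating tuple can be centered and normalized without decreasing its margin. Moving it to a nearest point of $\mathcal H$ changes each score difference by at most $\sqrt2\,\gamma/2<\gamma$. So every feasible label $y'$ has $N_{y'}\ge1$, which gives (N2) with $\nu=1$. Apply Lemma 4.

*Part 2.* For $K=2$ a weak label determines the label. A record is therefore a list $U$ of signed vectors, as in Section 3. Put
$$A=\mu(V(U)),\qquad B=1-\mu(V(U)^*),\qquad N=AB/(c_1\eta)^d.$$
The cones obtained by appending $x$ and $-x$ lie in $V(U)$ and meet only at the origin. Appending a vector cannot increase $B$. This proves (N1).

Let $A_+,B_+$ be the values after appending one sign of $x$, and suppose the other sign is feasible. By the Cauchy–Schwarz inequality and Lemma 5,
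$$\sqrt{AB}\ge\sqrt{A_+B_+}+\sqrt{(A-A_+)(B-B_+)}\ge\sqrt{A_+B_+}+(c_1\eta)^{d/2}.$$
This is (N2) with $\nu=2$. Since $N(\emptyset)=(c_1\eta)^{-d}$, Lemma 4 gives the bound.

*Part 3.* Let $S_{ii'}$ be the two-class record formed by the examples in $S$ with label $i$ or $i'$. It is feasible whenever $S$ is. With $N$ from part 2, run steps 1 and 3 of Algorithm 1 using the potential
$$\Phi(S)=\sum_{i<i'}6\,N(S_{ii'})^{1/4}.$$
No term ever increases. If $i$ and $i'$ are both feasible for $x$, then (4), for two classes and $m=0$, shows that the two possible decreases of the term for $S_{ii'}$ have product at least $1$. Hence (4) and (5) hold for $\Phi$. The expected number of mistakes is at most $(K-1)\Phi(\emptyset)\le3K^3(c_1\eta)^{-d/4}$. ∎

## B Proof of Lemma 10

Put $\varepsilon=\sqrt{j/(R-1)}\le\frac12$ and $L=\lceil1/\varepsilon\rceil$. For each leaf $v$, define a sequence $\sigma_v$ of $j$ blocks. Block $l$ shows the passed points of level $l$ once each, in order, and then repeats the hit point of level $l$ exactly $L$ times. Let $M$ be the largest expected number of mistakes on any $\sigma_v$.

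We choose a leaf letter by letter. Suppose $u=v_1\cdots v_{l-1}$ has been chosen, which fixes the first $l-1$ blocks. Continue these blocks with $x_{u1},\dots,x_{u(R-1)}$, all labeled $K$. The result is a prefix of the sequence of any leaf that begins with $uR$.

Let $\pi_i$ be the probability, given the algorithm's state, that it predicts a label other than $K$ on $x_{ui}$. Then $\sum_{i<R}\mathbf E[\pi_i]\le M$. Choose $v_l<R$ with $\mathbf E[\pi_{v_l}]\le M/(R-1)$. This random variable is determined by the rounds before $x_{uv_l}$ is first shown, so it has the same law on $\sigma_v$.

Now run the algorithm on $\sigma_v$, and define three events for block $l$.

- $A_l$: in the first repetition, the conditional probability of a correct prediction exceeds $\varepsilon$.
- $B_l$: all $L$ repetitions are mistakes.
- $C_l$: in some repetition the prediction is correct, although its conditional probability of being correct was at most $\varepsilon$.

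Suppose none of the three occurs. Then some repetition is predicted correctly, and the success probability at the first such repetition differs from that at the first repetition. So the state changed after a mistake in block $l$. This cannot happen in all $m+1$ blocks, and hence
$$1\le\sum_{l=1}^j\big(\Pr[A_l]+\Pr[B_l]+\Pr[C_l]\big).$$

Markov's inequality gives $\sum_l\Pr[A_l]\le\frac{jM}{(R-1)\varepsilon}=\varepsilon M$ and $\sum_l\Pr[B_l]\le M/L\le\varepsilon M$. In a round with success probability at most $\varepsilon$, a success is at most $2\varepsilon$ times as likely as a mistake. Hence $\sum_l\Pr[C_l]\le2\varepsilon M$. Altogether $1\le4\varepsilon M$. ∎

## C Proof of Lemma 11

We first work in affine coordinates. A *$(j,R,\delta)$-system in $\Omega\subseteq\mathbb R^n$* consists of a point $\theta_v\in\Omega$ for each leaf and an affine function $f_u$ with $\|\nabla f_u\|\le1$ for each word. We require $f_u(\theta_v)\ge\delta$ when $v$ hits $u$, and $f_u(\theta_v)\le-\delta$ when $v$ passes $u$. A single point is a $(0,R,\delta)$-system for all $R$ and $\delta$.

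Write $B_k(Z)$ for the ball of radius $Z$ around the origin in $\mathbb R^k$.

**Lemma 13 (Peeling step).** *Let $k\ge0$, $0<\rho\le\frac12$ and $0<\delta\le\tau\le H/8$. If $k\ge1$, assume also that $\tau\le\rho^2\min(H/2,Z)$. For any set $\Lambda$ of remaining coordinates, let*
$$\Omega=[-H,H]\times B_k(Z)\times\Lambda,\qquad\Omega'=[-\tau,\tau]\times B_k(\rho Z)\times\Lambda.$$
*If $\Omega'$ contains a $(j,R,\delta)$-system and $R\le\frac H{16\tau}(8\rho)^{-k}$, then $\Omega$ contains a $(j+1,R,\delta/2)$-system.*

*Proof.* Let $P$ be a maximal $4\rho$-separated subset of $B_k(1/2)$. Balls of radius $4\rho$ around its points cover $B_k(1/2)$, so $|P|\ge(8\rho)^{-k}$.

Put $\lambda=\tau/\rho^2$. For $p\in P$, define
$$g_p(z)=\lambda\big(\|z/Z\|^2-\|z/Z-p\|^2\big).$$
This function is affine: its graph is a tangent plane of the paraboloid $\lambda\|z/Z\|^2$. Its gradient has norm at most $\lambda/Z\le1$. When $k=0$, the set $P$ is a single point and $g_p=0$.

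For integers $0\le i<\lfloor H/(8\tau)\rfloor$, define the affine bijection
$$E_{i,p}(h,z,\chi)=\big(h+g_p(Zp+z)+4\tau i,\ \ Zp+z,\ \ \chi\big).$$
On $\Omega'$ we have $\|Zp+z\|\le Z$, $|g_p(Zp+z)|\le H/2$ and $|h|+4\tau i\le H/2$. So $E_{i,p}$ maps $\Omega'$ into $\Omega$. The linear part of $E_{i,p}^{-1}$ has norm at most $2$.

There are at least $R$ pairs $(i,p)$. List $R$ of them so that $i$ is nondecreasing, and use them as the first letters of words. Define
$$f_{(i,p)}(h,z,\chi)=\tfrac12\big(g_p(z)+4\tau i+2\tau-h\big).$$
For $(h,z,\chi)\in\Omega'$ and $\zeta=p'+z/Z$,
$$2f_{(i,p)}\big(E_{i',p'}(h,z,\chi)\big)=\lambda\big(\|\zeta-p'\|^2-\|\zeta-p\|^2\big)+4\tau(i-i')+(2\tau-h).$$

The last term lies in $[\tau,3\tau]$. If $(i,p)=(i',p')$, the whole expression is therefore at least $\tau$.

Suppose instead that $(i,p)$ precedes $(i',p')$, so that $i\le i'$. If $p=p'$, the first term vanishes and the second is at most $-4\tau$. If $p\ne p'$, the first term is at most $\lambda(\rho^2-9\rho^2)=-8\tau$. In both cases the expression is at most $-\tau$.

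Finally, let $\theta'_v,f'_u$ be the system in $\Omega'$. Setting $\theta_{(i,p)v}=E_{i,p}(\theta'_v)$ and $f_{(i,p)u}=\frac12f'_u\circ E_{i,p}^{-1}$ completes the required system. ∎

**Proof of Lemma 11.** Let $n=d-1$ and $0<\rho\le1/16$. Constants depend only on $j$. We shrink an initial set by $j$ steps of the form $\Omega\to\Omega'$, place one point in the last set, and apply Lemma 13 in reverse order. This gives a system with $\delta=2^{-j}\tau_{\min}$, where $\tau_{\min}$ is the smallest $\tau$ used.

*Case 1: $j\le n$.* Put $k=n-j$ and start from $[-1,1]^j\times B_k(1)$. Step $l$ uses the $l$-th interval, with
$$H=1,\qquad Z=\rho^{l-1},\qquad\tau=\rho^{j+1}/2.$$
The hypotheses of Lemma 13 hold. Since $j+1+k=d$, each step permits $R=\lfloor(8\rho)^{-d}\rfloor$. Here $\delta=(\rho/2)^{j+1}$, so
$$R=\big\lfloor(16^{j+1}\delta)^{-d/(j+1)}\big\rfloor.$$

*Case 2: $j>n$.* Write $j=sn+t$ with $s\ge1$ and $0\le t<n$. Put $k=n-t$, so that $j+k=(s+1)n$. Start from $[-1,1]^t\times B_k(1)$.

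In the first stage, use each of the $t$ intervals $s+1$ times, always together with the ball and with $\tau=\rho^jH$. If this stage is nonempty, then $j\ge3$ and $t(s+1)\le j-1$. So every step has $Z\ge\rho^{j-2}$ and $\tau/\rho^2=\rho^{j-2}H\le\min(H/2,Z)$, as required.

The remaining ball contains a cube of half-side $\rho^{t(s+1)}/\sqrt k$. In the second stage, use each of the $k$ sides of this cube $s$ times, with no ball factor and with $\tau=\rho^{j+k}H$.

The number of steps is $t(s+1)+ks=j$. Every step permits
$$R=\big\lfloor\tfrac1{16}8^{-k}\rho^{-(s+1)n}\big\rfloor,$$
and $\tau_{\min}=\rho^{(s+1)j}/\sqrt k$. Since $k\le n<j$, we get $R\ge\lfloor c\,\delta^{-n/j}\rfloor$.

In both cases the exponent of $1/\delta$ is $2\alpha(d,j-1)$, which is at least $1/j$. Every $\delta$ below a constant arises from some $\rho$. After decreasing $c$, we have $R\ge(c/\delta)^{2\alpha(d,j-1)}$.

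*Passing to vectors.* Let $h_1,h_2,\dots$ be the interval coordinates of the initial set, and let $z$ be its ball coordinate. By the formulas in Lemma 13, every $f_u$ is a multiple, by a factor in $[2^{-j},1]$, of a function of one of two forms:

- $-h_i+\langle a,z\rangle+b$ with $\|a\|\le j$;
- $-z_i+b$, which occurs only in the second stage of Case 2.

Let $\xi$ have all $h$-coordinates equal to $1$. Let its $z$-coordinates be $0$ in Case 1 and $1/(2j^2)$ in Case 2. After normalizing $\xi$, we have $\langle\nabla f_u,\xi\rangle\in[-1,-c]$ for all $u$.

All the points satisfy $\|\theta_v\|\le\sqrt{j+1}$. Lower each $f_u$ by a constant until its minimum over the leaves hitting $u$ equals $\delta$. This preserves the system and ensures $|f_u(0)|\le1+\sqrt{j+1}$.

Rotate so that $\xi$ is the first basis vector, and divide each $f_u$ by $|\langle\nabla f_u,\xi\rangle|$. The vectors $x_u=(\nabla f_u,f_u(0))$ and $w^v=(\theta_v,1)$ then have all the required properties. ∎

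## D Proof of Corollary 9

For the upper bound, modify step 3 of Algorithm 1 so that it abstains and appends the revealed example. The quantity $r$ never increases, and by (3) each abstention lowers it by at least $1/(m+2)$. There are therefore at most $(m+2)N(\emptyset)^{1/(m+\nu)}$ abstentions. Use the better of the two size functions from Appendix A.

For the lower bound, use the tree from part 1 of Theorem 7. Start with the empty word $u$, and show $x_{ui}$ for $i=1,\dots,R-1$ in turn.

- If the learner abstains, answer $2$ and continue.
- If it predicts $2$, answer $1$ and restart from the word $ui$.
- If it predicts $1$, answer $2$ and restart from the word $u(i+1)$.

All answers belong to the sample of a single leaf. Each of the $m+1$ levels produces either a mistake or $R-1$ abstentions. So a learner that makes at most $m$ mistakes abstains at least $R-1$ times. ∎

## E Proof of Theorem 12

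**Part 1.** For labels $y\ne i$, let $\psi(x,y,i)\in(\mathbb R^d)^K$ have $x$ in block $y$, $-x$ in block $i$, and zero elsewhere. Then $\|\psi\|^2\le2$. Weak separability gives $W^*$ with $\|W^*\|\le1/\gamma$ and $\langle W^*,\psi(x_t,y_t,i)\rangle\ge1$ for all $t$ and $i\ne y_t$.

If $\langle W^*,\psi\rangle\ge1$ and $\langle W,\psi\rangle\le1-\ell$ with $\ell>0$, then
$$\big\|W+\tfrac\ell2\psi-W^*\big\|^2\le\|W-W^*\|^2-\ell^2/2. \tag{7}$$

The algorithm keeps a list of candidates $W$, each with a charge. It starts with the single candidate $W=0$, of charge $0$. An *$\ell$-step along $\psi$* adds $\frac\ell2\psi$ to a candidate and $\ell^2/2$ to its charge. A candidate is deleted when its charge exceeds $1/\gamma^2$.

Given $x$, say that $W$ is *sure of $g$* if $\langle W,\psi(x,g,i)\rangle\ge1-\varepsilon$ for all $i\ne g$. There are two kinds of round.

- If all candidates are sure of the same $g$, predict $g$. After a mistake, replace each candidate by $K-1$ copies, one for each $y\ne g$. The copy for $y$ takes a $(2-\varepsilon)$-step along $\psi(x,y,g)$.
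- Otherwise, predict a uniformly random label. If the prediction $y$ is correct, every candidate that is not sure of $y$ takes an $\varepsilon$-step along some $\psi(x,y,i)$ with $\langle W,\psi(x,y,i)\rangle<1-\varepsilon$. At least one candidate does so.

Follow the candidate that takes the true label at every branching. Inequality (7) applies to all its steps, so its charge never exceeds $\|W^*\|^2\le1/\gamma^2$. Each mistake of the first kind adds $(2-\varepsilon)^2/2$ to this charge. By the choice of $\varepsilon$ there are at most $m$ such mistakes, so the algorithm is $m$-ignorant.

The history of the candidates is a tree with at most $(K-1)^m$ leaves. Each path from the root contains at most $2/(\varepsilon\gamma)^2+1\le3/(\varepsilon\gamma)^2$ steps of size $\varepsilon$. So there are at most $3(K-1)^m/(\varepsilon\gamma)^2$ correct predictions in rounds of the second kind. In these rounds a mistake is $K-1$ times as likely as a correct prediction, and the bound follows.

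**Part 2.** Put $j=m+1$ and $k=\lfloor(d-1)/j\rfloor$, and fix a small $\varepsilon>0$. A cap $\{p:\langle p,p_0\rangle\ge\varepsilon\}$ of the unit sphere in $\mathbb R^k$ has normalized measure at most $e^{-k\varepsilon^2/2}$ (Ball, 1997, Lemma 2.2). A greedy choice therefore gives $R\ge e^{k\varepsilon^2/2}$ unit vectors with pairwise inner products at most $\varepsilon$.

Place copies $p^l_1,\dots,p^l_R$ of these vectors, for $l\in[j]$, in mutually orthogonal subspaces. Let $e_0$ be a unit vector orthogonal to all of them. For an angle $\phi\in(0,\pi/2)$ and $v\in[R]^j$, define
$$x^l_i=\cos\phi\;p^l_i+\sin\phi\;e_0,\qquad w^v=\frac1{1-\varepsilon}\Big(\frac2{\cos\phi}\sum_{l}p^l_{v_l}-\frac{1+\varepsilon}{\sin\phi}\,e_0\Big).$$
Then $\langle w^v,x^l_i\rangle$ equals $1$ if $i=v_l$, and it is at most $-1$ otherwise.

Label the points $x^l_{v_l}$ by $1$ and all the others by $K$. Take $w_1=w^v$, $w_K=-w^v$, and $w_i=-e_0/\sin\phi$ for $1<i<K$. As $\varepsilon\to0$,
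$$\sum_i\|w_i\|^2\ \longrightarrow\ \frac{8j}{\cos^2\phi}+\frac K{\sin^2\phi}.$$
For the best $\phi$ this limit is $(\sqrt{8j}+\sqrt K)^2<4/\gamma^2$. Fix $\varepsilon$, independently of $d$, so that the sum is at most $4/\gamma^2$. Multiplying the weights by $\gamma/2$ shows that the labeling is strongly separable with margin $\gamma$ for every $v$.

Let $L=\lfloor R^{1/4}\rfloor$, and draw $v$ uniformly. The sequence has $j$ blocks of $L^3$ rounds. Each round of block $l$ is independently *special* with probability $\rho=L^{-3/2}$, in which case it shows $x^l_{v_l}$. Otherwise it is *ordinary* and shows $x^l_i$ for a fresh uniform index $i$.

To analyze block $l$, run a second copy of the algorithm from the same state and with the same random choices. The copy receives feedback as if every ordinary round had label $K$. In special rounds it predicts but keeps its state.

The copy's states and its predictions in ordinary rounds are independent of $v_l$. Conditionally on these, a prediction other than $K$ in the next round is equally likely whether that round is special or ordinary. Stop the copy at its $L$-th mistake in an ordinary round, or at the end of the block. Until then, the expected number of special rounds in which it predicts a label other than $K$ is at most $\rho L/(1-\rho)$.

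Hence, with probability $1-o(1)$ as $d\to\infty$, all of the following hold:

- the copy predicts $K$ in every special round until it is stopped;
- no ordinary round draws the index $v_l$, since $L^3/R\le1/L$;
- the block has at least $L$ special rounds, since their number is binomial with mean $L^{3/2}$.

Suppose these hold and the algorithm never changes its state after a mistake in this block. Then it agrees with the copy until the copy is stopped. So it makes at least $L$ mistakes, either in ordinary rounds or in special ones.

At least one of the $m+1$ blocks has no state change after a mistake. By a union bound over the blocks, the algorithm makes at least $L=e^{\Omega(d)}$ mistakes with probability $1-o(1)$. Averaging yields a fixed sequence with the claimed bound. The argument is unchanged if the algorithm and its copy see the round number. ∎
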